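# Stochastic Boolean Circuits Trade Weight Size for Width

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Boolean Circuit of Li, Kratsios, Ghoukasian and Zvigelsky draws each wire and gate of a circuit from a softmax. Its universality proof makes every draw nearly deterministic, so the logits grow with the number $B$ of input bits. We determine how large the logits must be.

Let $\Upsilon\ge B^C$, for an absolute constant $C$, and let $2^{-B}\le\delta\le1/3$. Allow width $\Upsilon$ and any depth. The least logit range at which every $S$-junta is computed, on all inputs at once and with probability $1-\delta$, is
$$\ln\Big(\frac{S}{\ln\Upsilon}+\frac1\delta\Big)+O(1).$$
At fixed $\delta$, bounded logits are therefore universal, but only at exponential width. At polynomial width they compute all $S$-juntas precisely when $S=O(\log B)$.

We also give an explicit read-once formula which is computed at polynomial size with logit range $\ln B$. For each fixed $\alpha\in(0,1)$, it needs superpolynomial width, at every depth, when the range is $(1-\alpha)\ln B$.

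## 1. Introduction

Logic gate networks learn a circuit by placing a softmax over its possible gates (Petersen et al., 2022) and, more recently, over its possible wires (Mommen et al., 2026). Li et al. (2026) treat these softmaxes as probability laws. Each sample from their Stochastic Boolean Circuit (SBC) is then an actual circuit. They prove that a sample can be made to compute any Boolean function with high probability, and that polynomial size is enough for $O(\log B)$-juntas.

Their proof fixes one circuit and concentrates the law on it. Selecting a prescribed wire among $n$ candidates takes a logit gap of about $\ln n$. Their construction thus uses gaps of order at least $S+\log B$ for an $S$-junta, and at least $B$ in general.

Bounded logits give a very different model. In a wide layer every candidate wire is unlikely, so no particular circuit can be singled out. The input is read only by the first layer, and must then survive in a randomly wired network. This raises the following question.

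> How large must the weights of an SBC be if its sample is to be correct on every input, and how far can width substitute for them?

A full answer should address three points.

1. **Universality:** whether weights independent of $B$ can suffice.
2. **Optimality:** the exchange rate between weight size and width.
3. **Efficiency:** which tasks remain solvable at polynomial width.

### 1.1 Contribution

We show that the SBC is universal at unit temperature with all weights at most $\ln(1/\delta)+O(1)$, for failure probability $\delta\ge2^{-B}$ (Theorem 6). We then find the optimal logit range up to an additive constant, for every sparsity and every width above a fixed polynomial in $B$ (Theorem 7).

The reason behind both results is that an SBC with logit range $R$ and width $\Upsilon$ has a memory of about $e^R\log\Upsilon$ bits. The construction attains this by storing many bits in the *phase* of two population averages. The lower bound shows that no depth or choice of layer widths does better.

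Logarithmic sparsity, a sufficient condition in Li et al. (2026), turns out to be the exact limit for juntas at bounded logits and polynomial width (Corollary 8). The obstruction also applies to an explicit function of linear circuit size, for which we find the threshold $(1+o(1))\ln B$ (Theorem 9).

The smaller weights have a cost in depth. Our junta construction has depth $2^SB^{O(1)}$, against $O(S)$ in Li et al. (2026).

### 1.2 Organization of Paper

Section 2 defines the model. Section 3 presents the components of the construction and the memory bound. Section 4 states the main results. The proofs are in Appendices A and B. Appendix C discusses related work and the origin of the tools we use.

## 2. Preliminaries

### 2.1 Setting and Notation

We encode true and false as $+1$ and $-1$. An *$S$-junta* is a function $f:\{\pm1\}^B\to\{\pm1\}$ depending on at most $S$ coordinates. We write $\log$ for $\log_2$, $\operatorname{SM}$ for softmax, and $\odot$ for the entrywise product. *Quasi-polynomial* means at most $2^{(\log B)^{O(1)}}$.

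A *mean gate* is a map $g:[-1,1]^2\to[-1,1]$ which is affine in each argument. It is $1$-Lipschitz in each argument. Examples are $ab$ and
$$a\wedge b=\tfrac12(1+a)(1+b)-1,\qquad a\vee b=1-\tfrac12(1-a)(1-b).$$

### 2.2 Stochastic Boolean Circuits and Their Spread

An SBC has layers of sizes $n_1,\dots,n_\Delta$, with $n_\Delta=1$. Its *depth* is $\Delta$, its *width* is $\max_l n_l$, and its *size* is $\sum_l n_l$.

Each neuron of layer 1 draws one of the $2B$ literals $\pm x_j$. Neuron $i$ of layer $l+1$ draws two parents in layer $l$, from laws $p_i$ and $q_i$, and draws one of the 16 binary gates. All draws are independent, and all laws have full support. As in the defining recursion of Li et al. (2026), several neurons may draw the same parent. We write $\hat f$ for the sampled function.

**Definition 1 (Spread).** The *spread* of a law $p$ is $\ln(\max_jp(j)/\min_jp(j))$, which is the range of its logits. The spread of an SBC is the largest spread of any of its laws. The SBC *$\delta$-computes* $f$ if
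$$\mathbb P\big(\hat f(x)=f(x)\ \text{ for all }x\big)\ge1-\delta.$$

Li et al. (2026) take the literal and gate laws to be softmaxes of weight vectors. For a temperature parameter $\eta>0$, their parent laws are
$$p=\operatorname{SM}(\eta W_1),\qquad q=\operatorname{SM}\big(\eta(1-p)\odot\operatorname{SM}(\eta W_2)\big).\tag{1}$$
Weights in $[-w,w]$ give spread at most $\max\{2w,2\eta w,\eta\}$. Lower bounds on the spread therefore constrain their raw parameters.

Conversely, (1) produces any given pair $p,q$ on at least two points once $\eta$ is large. Choose a scalar $c$ such that $z=\ln q+c$ is positive and $\sum_jz_j/(1-p(j))=\eta$. Then take $\eta W_1=\ln p$ and $\eta W_2=\ln(z/(1-p))$.

We use two elementary facts. First, fix the input and the values $y$ of layer $l$. The neurons of layer $l+1$ are then independent, with means
$$\mu_{l+1,i}=\bar g_i\big(\langle p_i,y\rangle,\langle q_i,y\rangle\big),\tag{2}$$
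where the mean gate $\bar g_i$ is the average of the random gate. We write $\mu_1$ for the means of layer 1.

Second, spread at most $\ln K$ implies
$$p_i(j),\,q_i(j)\le\frac K{n_l},\qquad |\bar g_i|,\,|\mu_{1,i}|\le1-\frac2{K+1}.\tag{3}$$
The last bound follows by pairing each gate or literal with its negation.

## 3. Computing with Diffuse Wires

### 3.1 Registers

A layer *encodes* $u\in[-1,1]^d$ if it consists of $2d$ groups $(j,+),(j,-)$ of $n$ neurons each, and every neuron of group $(j,\pm)$ has mean $\pm u_j$ given the input and the earlier layers. We call the $u_j$ *registers*. A layer is *$\nu$-accurate* if the average of each group is within $\nu$ of its conditional mean.

Opposite groups cancel. A wire that strays into a random group therefore weakens the signal without biasing it.

A *step* is a map $F:[-1,1]^d\to[-1,1]^{d'}$ with
$$F_i(u)=g_i(a_i(u),b_i(u)),$$
where $g_i$ is a mean gate and $a_i,b_i$ are linear forms whose coefficients have $\ell^1$ norm at most $1$. Steps are $2$-Lipschitz in the supremum norm. For $0<\kappa<1$, the *$\kappa$-damped step* is $F^\kappa(u)=\kappa F(\kappa u)$.

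**Proposition 2 (Layers Realize Damped Steps).**

(i) A first layer of spread at most $\ln3$ can encode any vector whose coordinates have the form $\frac1{2B}\sum_jc_jx_j$ with $|c_j|\le1$.

(ii) For each step $F$ on $d$ registers and each $\kappa$, there is a layer of spread at most $\ln\big(1+(2d+16)\frac{\kappa}{1-\kappa}\big)$ with the following property. If the preceding layer encodes $u$ and is $\nu$-accurate, then the new layer encodes a vector within $2\nu$ of $F^\kappa(u)$ in each coordinate.

Damping can be corrected exactly, apart from a scalar factor.

**Proposition 3 (Damping Costs Only a Scalar).** If $\Phi$ is a composition of $s$ steps and $0<\tau\le\kappa^{3(2^s-1)}$, then $\tau\Phi$ is a composition of $s$ $\kappa$-damped steps.

### 3.2 Phase Cells

The scalar cannot be removed. A composition of damped steps is a polynomial map into $[-\kappa,\kappa]^d$, so it is never the identity on an open set. It can, however, be the identity on a circle. We therefore store data in angles.

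A *cell holding* $\zeta\in\mathbb C$ is a pair of registers equal to $\frac23\operatorname{Re}\zeta$ and $\frac23\operatorname{Im}\zeta$. An *instruction* is a polynomial of degree at most two in the real and imaginary parts of at most two cells, with complex coefficients of modulus at most $10$.

**Proposition 4 (Phase Arithmetic).** Let $\kappa=(15/16)^{1/45}$, and let $\nu>0$ be below a suitable absolute constant. Assign an instruction $\psi_i$ to each of $c$ cells. There is a sequence of $O(\log(1/\nu))$ $\kappa$-damped steps on $O(c)$ registers with the following property.

Suppose the cell contents $\zeta$ satisfy $|\psi_i(\zeta)|\ge1/2$ for all $i$, and each step is perturbed by at most $2\nu$ per coordinate. Then cell $i$ ends within $\sqrt\nu$ of $\psi_i(\zeta)/|\psi_i(\zeta)|$.

We call such a sequence a *round*. Since $\kappa$ does not depend on $\nu$, precision can be bought with width alone.

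### 3.3 What a Layer Can Retain

Spread $\ln K$ allows about $K$ cells, each holding about $\log\Upsilon$ bits. No other encoding does better.

**Proposition 5 (Memory Bound).** Consider an SBC of width at most $\Upsilon\ge2$ and spread at most $\ln K$. Let $t$ be the first layer with $2^{1-t}n_t\le400K$, so that $t\le1+\log\Upsilon$.

There are a random variable $U$, an encoder $\operatorname{Enc}$ into binary strings, and a decoder $\operatorname{Dec}$, all depending only on the laws of the first $t$ layers, such that for every input $x$:

(i) $\operatorname{Dec}(\operatorname{Enc}(x,U),U)$ has the law of layer $t$ on input $x$;

(ii) $\operatorname{Enc}(x,U)$ has expected length $O(K\log\Upsilon)$.

## 4. Main Results

In the next two theorems, $C$ is an absolute constant, $B\ge2$, $1\le S\le B$, and $2^{-B}\le\delta\le1/3$. Taking $S=B$ covers all Boolean functions. The first theorem is stated in the original parameters of the model.

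**Theorem 6 (Universality with Bounded Weights).** Every $S$-junta on $B$ bits is $\delta$-computed by an SBC parameterized as in (1), with $\eta=1$ and all weights in $[0,\ln(1/\delta)+C]$. Its width is at most $2^{8S}B^C$ and its depth is at most $2^SB^C$.

For narrower networks, let $R^\star(B,S,\Upsilon,\delta)$ be the infimum of those $R$ for which every $S$-junta on $B$ bits is $\delta$-computed by some SBC of spread at most $R$, width at most $\Upsilon$, and arbitrary depth.

**Theorem 7 (The Weight–Width Law).** For every $\Upsilon\ge B^C$,
$$\Big|R^\star(B,S,\Upsilon,\delta)-\ln\Big(\frac S{\ln\Upsilon}+\frac1\delta\Big)\Big|\le C.$$
The upper bound is attained at depth at most $2^SB^C$. The lower bound holds even if one only requires $\mathbb P(\hat f(x)=f(x))\ge1-\delta$ for each $x$ separately.

At fixed $\delta$, universality with bounded spread thus requires width $2^{\Omega(B)}$, matching Theorem 6. At width $B^C$, the optimal spread for universality is $\ln B-\ln\ln B+O(1)$.

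### 4.1 Efficient Reasoning

The two theorems give an immediate converse to the junta theorem of Li et al. (2026).

**Corollary 8 (Logarithmic Sparsity Is the Limit).** Fix $\delta\in(0,1/3]$ and let $B\to\infty$. If $S=O(\log B)$, all $S$-juntas are $\delta$-computed at bounded spread and polynomial size. Conversely, if all $S$-juntas are $\delta$-computed at bounded spread and polynomial width, at any depth, then $S=O(\log B)$.

The hard functions in Theorem 7 are random. We now give an explicit one. Let $k=\lceil(\log B)^{2/3}\rceil$ and $N=\lfloor B/k\rfloor$. The *generalized inner product* $\operatorname{GIP}_B$ is the parity of $N$ disjoint ANDs of $k$ bits each. It is a read-once formula with fewer than $B$ gates.

**Theorem 9 (A Threshold for an Explicit Formula).** Fix $\alpha\in(0,1)$ and let $B$ be sufficiently large.

(i) $\operatorname{GIP}_B$ is $\frac13$-computed by an SBC of size $B^{O(1)}$ and spread at most $\ln B$.

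(ii) Suppose an SBC of any depth and spread at most $(1-\alpha)\ln B$ agrees with $\operatorname{GIP}_B$ with probability at least $2/3$, over the sample and a uniform input. Then its width exceeds $B^{(\alpha/7)\log\log B}$.

The bound in (ii) cannot be raised beyond quasi-polynomial. Recall that $\mathrm{ACC}^0$ consists of the families with constant-depth, polynomial-size circuits of NOT gates and unbounded fan-in AND, OR and fixed-modulus counting gates. It contains $\operatorname{GIP}_B$.

**Proposition 10 (Bounded Spread Captures $\mathrm{ACC}^0$).** Every family in $\mathrm{ACC}^0$ is $\frac13$-computed by SBCs of bounded spread and quasi-polynomial size.

## 5. Conclusion

A sampled circuit can be correct on every input even though none of its wires is predictable. Above a fixed polynomial width, the spread needed to compute all $S$-juntas is set by two requirements. The output gate must be reliable enough, and the memory $e^R\log\Upsilon$ must hold the $S$ relevant bits.

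### Future work

We have not optimized the constants or the depth. The exact quasi-polynomial width needed for $\operatorname{GIP}_B$ at bounded spread remains open. Our weights are small but finely tuned, and we do not know whether training finds them.

## Appendix A. Proofs of Results from Section 3

**Proof of Proposition 2.** For (i), give the literal $\pm x_j$ probability $(1\pm c_j/2)/(2B)$. The opposite group uses $-c_j$.

For (ii), write $a_i(u)=\sum_ja_{ij}u_j$. A neuron of group $(i,\pm)$ selects group $(j,\operatorname{sign}a_{ij})$ with probability $\kappa|a_{ij}|$. With the remaining probability, which is at least $1-\kappa$, it selects a uniformly random group. Its first parent is a uniform member of the selected group.

The probabilities in this law have ratio at most $1+2d\kappa/(1-\kappa)$. Since opposite groups cancel, $\nu$-accuracy gives $|\langle p,y\rangle-\kappa a_i(u)|\le\nu$. The second parent is drawn in the same way from $b_i$.

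With probability $\kappa$, draw the four entries of the gate's truth table independently, with means given by $\pm g_i$. Otherwise draw a uniform gate. This law has ratio at most $1+16\kappa/(1-\kappa)$ and mean gate $\pm\kappa g_i$. The claim follows from (2). ∎

**Proof of Proposition 3.** Suppose the registers hold $\tau_0u$, with $0<\tau_0\le1$, and we wish to apply the step $F$ to $u$. Put $\rho=\kappa\tau_0$ and replace $g_i$ by
$$\tilde g_i(a,b)=\rho^2g_i(a/\rho,b/\rho).$$
An affine function bounded by $1$ on $[-1,1]$ is bounded by $1/\rho$ on $[-1/\rho,1/\rho]$. Applying this in each argument shows that $\tilde g_i$ is a mean gate.

The damped step with these gates outputs $\kappa^3\tau_0^2F(u)$. Starting from $\tau_0=1$, the factor after $s$ steps is $\kappa^{3(2^s-1)}$. Scaling the last gates gives any smaller factor. ∎

**Proof of Proposition 4.** One step computes the required monomials. A second takes their linear combinations, scaled by a small constant. By Proposition 3, two perturbed damped steps therefore leave $c_0\psi_i(\zeta)+O(\nu)$ in cell $i$, for a small absolute constant $c_0>0$. This number has modulus in $[r_0,1]$, for an absolute $r_0>0$. It remains to normalize it.

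Direct expansion gives
$$A(a):=\tfrac12\big[(a\wedge a)\vee(a\wedge a)\big]+\tfrac12\big[(a\vee a)\wedge(a\vee a)\big]=\tfrac12(3a-a^3),$$
$$E(b):=\tfrac12\big[b\vee b\vee b\big]+\tfrac12\big[(-b)\vee(-b)\vee(-b)\big]=\tfrac34(1-b^2).$$
Two steps compute the four brackets while retaining $a$. A third computes $A(a)$ and $aE(b)$. A fourth computes
$$\tfrac35A(a)+\tfrac25\,aE(b)=\tfrac3{10}\,a\,(4-a^2-b^2).$$
Run the same computation in parallel with $a$ and $b$ exchanged. Then four steps on $O(1)$ registers send $z=a+\mathrm ib$ to $\frac3{10}z(4-|z|^2)$.

By Proposition 3, four damped steps compute $\kappa^{45}=15/16$ times this map. In terms of the cell content $\zeta=\frac32z$, the result is
$$\zeta\longmapsto\zeta\,\frac{9-|\zeta|^2}8.\tag{4}$$
For $r=|\zeta|\le2$, this map preserves the argument exactly. The new modulus $r'$ satisfies
$$1-r'=(1-r)\,\frac{8-r-r^2}8.$$
On $[r_0,2-r_0]$, the last factor lies in $[1/4,\,1-r_0/8]$.

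With perturbations, one application of (4) thus moves the argument by $O(\nu)$ and gives $|1-r'|\le(1-r_0/8)|1-r|+O(\nu)$. For small $\nu$ the modulus stays in $[r_0,2-r_0]$. After $O(\log(1/\nu))$ applications, the modulus is $1+O(\nu)$ and the argument has moved by $O(\nu\log(1/\nu))$. The total error is at most $\sqrt\nu$ for small $\nu$. ∎

**Proof of Proposition 5.** The decoder maintains an estimate of the means of the current layer. We show that $O(K)$ bits per layer suffice to halve its error. Put $\varepsilon_l=2^{1-l}$.

**Step 1: Norms.** Let $\pi_t$ be uniform on layer $t$. For $l<t$, define a probability law on layer $l$ by
$$\pi_l(j)=\tfrac12\sum_i\pi_{l+1}(i)\big(p_i(j)+q_i(j)\big).$$
Give vectors on layer $l$ the norm of $L^2(\pi_l)$. Let $T:L^2(\pi_l)\to L^2(\pi_{l+1})^2$ send $h$ to $(\langle p_i,h\rangle,\langle q_i,h\rangle)_i$. By (3), each coordinate vector $\mathbf 1_j$ satisfies
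$$\|T\mathbf 1_j\|^2\le 2K\pi_l(j)/n_l.\tag{5}$$
Hence the singular values of $T$ obey
$$\sum_s\sigma_s^2=\sum_j\|T\mathbf 1_j\|^2/\pi_l(j)\le2K.$$
With $r=\lceil200K\rceil$, all but the largest $r$ of them are at most $1/10$.

**Step 2: Coupling.** Let $U$ consist of independent uniform variables $U_{l,j}\in[-1,1]$. The encoder generates layer $l$ by setting $y_{l,j}=1$ exactly when $U_{l,j}\le\mu_{l,j}$, and obtains $\mu_{l+1}$ from (2). This gives the correct law.

The decoder has an estimate $v_l\in[-1,1]^{n_l}$ of $\mu_l$, starting from $v_1=0$. It generates $y'_l$ from $v_l$ with the same variables $U_{l,j}$. The encoder can simulate the decoder. Both $\mu_l$ and $v_l$ will depend only on $x$ and $U_1,\dots,U_{l-1}$.

Put $h_l=\mu_l-v_l$ and $\xi_l=y_l-y'_l-h_l$. Given the earlier variables, the coordinates of $\xi_l$ are independent and centered. Also $y_{l,j}\ne y'_{l,j}$ with probability $|h_{l,j}|/2$, so $\xi_{l,j}$ has variance at most $2|h_{l,j}|$. By (5) and Cauchy–Schwarz,
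$$\mathbb E\|T\xi_l\|^2\le\frac{4K}{n_l}\,\mathbb E\|h_l\|.\tag{6}$$

**Step 3: Halving the error.** We prove by induction that $\mathbb E\|h_l\|\le\varepsilon_l$ for $l\le t$. This holds for $l=1$. Let $l<t$.

The encoder takes the coordinates of $Th_l$ in its $r$ leading singular directions, or in all of them if there are fewer. It rounds them toward zero to multiples $k_s\varepsilon_l/(10\sqrt r)$, and sends the integers $k_s$ in signed unary. By Cauchy–Schwarz,
$$\sum_s|k_s|\le\frac{10\sqrt r}{\varepsilon_l}\sqrt{2K}\,\|h_l\|\le\frac{r\|h_l\|}{\varepsilon_l}.$$
The expected cost is therefore at most $3r$ bits. The decoder recovers a vector $z$ with
$$\|Th_l-z\|\le\varepsilon_l/10+\|h_l\|/10.$$

It clips $Ty'_l+z$ coordinatewise to $[-1,1]$ and applies the mean gates $\bar g_i$ to obtain $v_{l+1}$. This operation is $\sqrt2$-Lipschitz, and it sends $Ty_l$ to $\mu_{l+1}$. Moreover,
$$Ty_l-(Ty'_l+z)=(Th_l-z)+T\xi_l.$$
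Since $\varepsilon_ln_l>400K$, (6) gives $\mathbb E\|T\xi_l\|\le\varepsilon_l/10$. Hence $\mathbb E\|h_{l+1}\|\le\frac{3\sqrt2}{10}\varepsilon_l\le\varepsilon_{l+1}$.

**Step 4: The last layer.** Since $\pi_t$ is uniform, the expected number of coordinates where $y_t$ and $y'_t$ differ is at most $n_t\varepsilon_t/2\le200K$. The encoder lists them, and the decoder recovers $y_t$ exactly. The total expected length is $O(Kt+K\log\Upsilon)=O(K\log\Upsilon)$. ∎

## Appendix B. Proofs of the Main Results

### B.1 The Construction

Fix an $S$-junta $f$ and a word length $1\le m\le S$. For a small absolute constant $c>0$, put
$$M=2^m,\qquad\tau=1/B,\qquad\lambda=\frac{c\,\tau}{M^2S^2},\qquad\nu=\lambda^2.$$
Split the relevant bits into $\lceil S/m\rceil$ words. Read each word as an integer $X=\sum_{j<m}2^jb_j$, where $b_j=(1+x_j)/2$ and missing digits are zero. We use one cell per word and $O(1)$ work cells.

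Let $\mathcal E$ be the event that, on every input, all layers before the output are $\nu$-accurate. Steps 1–3 are analyzed on $\mathcal E$, where each round has error at most $\lambda$ by Propositions 2 and 4. Work cells are initialized by the instruction $1$. An idle cell uses its own content as its instruction, which moves its argument by $O(\lambda)$.

**Step 1: Loading.** By Proposition 2(i), the first layer can place
$$\frac1{2B}\sum_j\frac{2^j}Mx_j=\tau\,\frac XM+\beta$$
in the real register of a word's cell, where $\beta\in[-1,1]$ is a known constant. Put $\phi=2\pi X/M$, and choose $h$ with $1000M/\tau\le2^h\le2000M/\tau$.

Then $1+\mathrm i\,2^{-h}\phi$ is an affine function of that register and is a valid instruction. Execute it, and then square the cell $h$ times. The resulting argument is
$$2^h\arctan(2^{-h}\phi)+O(2^h\lambda).$$
It differs from $\phi$ by at most $4^{-h}\phi^3/3+O(2^h\lambda)\le1/(100M)$.

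**Step 2: Reading and refreshing.** A *pass* treats the words in turn. For a word held in the cell $\zeta$, set a work cell $\zeta'$ to $1$. Then do the following for $j=0,\dots,m-1$.

1. Copy $\zeta$ to a work cell and square the copy $m-1-j$ times.
2. Apply the instruction "real part" to the copy. Call the real part of the result $\sigma$.
3. Compute $\frac{1+\sigma}2+\frac{1-\sigma}2e^{2\pi\mathrm i2^j/M}$ in a work cell. Multiply $\zeta'$ by it, and multiply $\zeta$ by its conjugate.

Finally, copy $\zeta'$ to $\zeta$.

Without errors, $\zeta$ has argument $\frac{2\pi}M\sum_{s\ge j}2^sb_s$ at the start of stage $j$. Thus $\sigma=(-1)^{b_j}$, and the stage moves digit $j$ from $\zeta$ to $\zeta'$. A pass takes $O(S^2)$ rounds.

We claim that every word cell starts every pass with angular error at most $1/(100M)$. Step 1 gives this for the first pass. Suppose it holds at the start of some pass.

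As long as the digits are read correctly, the error of $\zeta$ grows by $O(\lambda)$ per round, so it stays below $1/(50M)$. The squarings magnify it to at most $1/100+O(M\lambda)<1/2$. The real part therefore has the correct sign and modulus at least $1/2$. So $\sigma$ is within $\lambda$ of $(-1)^{b_j}$, and the next digit is also read correctly.

The cell $\zeta'$ is built only from these values of $\sigma$, so it does not inherit the error of $\zeta$. At the end of the pass, each word has error $O(S^2\lambda)\le1/(100M)$. This proves the claim.

**Step 3: Evaluating $f$.** For cells within $\lambda$ of $\pm1$, the instructions
$$\operatorname{Re}\zeta_1,\qquad-\operatorname{Re}\zeta_1,\qquad\operatorname{Re}\zeta_1+\operatorname{Re}\zeta_2-1$$
perform identity, NOT and AND. Their outputs are again within $\lambda$ of $\pm1$.

With $O(1)$ such cells and $O(1)$ further rounds per digit, one pass tests whether the relevant bits equal a given string. Make one pass for each satisfying assignment and keep the OR of the tests. After at most $2^S$ passes, some cell is within $\lambda$ of $f(x)$.

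**Step 4: One output neuron for all inputs.** So far only a group average is correct, and different neurons may err on different inputs. From now on each layer is a single group of $n$ neurons.

The first such layer applies the damped identity to the answer register. Its mean is $\frac23\kappa^2f(x)+O(\lambda)$. On $\mathcal E$, the fraction $w$ of its neurons that differ from $f(x)$ is thus at most $1/5$.

Next, alternate AND layers and OR layers, with both parents uniform. Each gate is replaced by a uniform gate with probability $\gamma=\delta/1000$. These layers have spread at most $\ln(16/\gamma)$.

For a given $x$, call a layer *forgiving* if its intended gate outputs $f(x)$ whenever one parent does. These are the OR layers if $f(x)=1$, and the AND layers otherwise. On $\mathcal E$, a forgiving layer sends $w$ to at most $w^2+10^{-3}$, and any other layer sends it to at most $2w+10^{-3}$. Iterating from $1/5$, in either order, gives $w\le1/20$ from the eighth alternating layer onward.

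Use $3B$ further pairs of layers, and keep one neuron of the last layer as the output. For inputs with $f(x)=f(x')$, let $D$ be the fraction of neurons of a layer whose values on $x$ and $x'$ differ. Condition on the earlier layers, assuming they are all $\nu$-accurate. The next fractions $D',w'$ satisfy the following.

- In a layer that is not forgiving, $\mathbb ED'\le2D$ and $\mathbb Ew'\le2w+\gamma$.
- In a forgiving layer, a disagreement needs one disagreeing parent. It also needs either a replaced gate, or the other parent to be wrong on $x$ or $x'$. Thus $\mathbb ED'\le2D(\gamma+1/10)\le D/4$. Also $\mathbb Ew'\le w/20+\gamma$.

Iterating these bounds gives
$$\mathbb P\big(\hat f(x)\ne\hat f(x'),\ \mathcal E\big)\le2^{-3B},\qquad\mathbb P\big(\hat f(x)\ne f(x),\ \mathcal E\big)\le10^{-3B}+4\gamma.$$
Choose one representative input for each value taken by $f$. Apply the second bound to the representatives. Apply the first to every input and its representative. This yields
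$$\mathbb P(\hat f\ne f,\ \mathcal E)\le2^{-2B}+2\cdot10^{-3B}+8\gamma\le\delta/2.$$

**Step 5: Final counts.** There are $O(h+2^SS^2)$ rounds of $O(\log(1/\nu))$ layers each, followed by $O(B)$ layers. The depth is thus $2^SB^{O(1)}$, and there are $2^{O(B)}$ pairs of an input and a group.

By Hoeffding's inequality, each pair violates accuracy with probability at most $2e^{-n\nu^2/2}$. Some $n=O(B/\nu^2)=O(M^8B^{13})$ therefore gives $\mathbb P(\mathcal E^c)\le\delta/2$. The SBC $\delta$-computes $f$, with
$$\text{width }O(M^8B^{14})\qquad\text{and spread at most }\ \ln\max\{\lceil S/m\rceil,1/\delta\}+O(1).\tag{7}$$

### B.2 Proofs of the Upper Bounds

**Proof of Theorem 7, upper bound.** Take $m=\min\{S,\lfloor\frac1{16}\log\Upsilon\rfloor\}$ in (7). Then $M^8\le\sqrt\Upsilon$, so the width is at most $\Upsilon$ when $C$ is large. Also $\lceil S/m\rceil=O(1+S/\ln\Upsilon)$. ∎

**Proof of Theorem 6.** Take $m=S$, so that every step uses at most $d=O(1)$ registers. We modify the construction so that every second parent is exactly uniform.

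Add a register $u_0$, and call a step a *bus step* if $b_i(u)=u_0$ for all $i$. Any step on $d$ registers is computed by $2d$ bus steps on $d'=2d+1$ registers. For each $i$, first load $b_i(u)$ into $u_0$, and then write $g_i(a_i(u),u_0)$ into a spare register. The other registers are copied throughout.

A $\kappa$-damped step is $\kappa$ times a step, and the proof of Proposition 3 preserves bus steps. Hence each $\kappa$-damped step is computed by $2d$ $\kappa'$-damped bus steps, where $\kappa'=L/(L+2d')$ and the integer $L$ is a large absolute constant.

Realize these as in Proposition 2, but enlarge group $(0,+)$ to $(L+1)n$ neurons. The average of a whole $\nu$-accurate layer is then within $\nu$ of $\kappa'u_0$. So the second parent can be drawn uniformly. The rule for the first parent is unchanged, and its spread increases by at most $\ln(L+1)$.

The perturbation per original step grows by a constant factor, which we offset by multiplying $n$ by a constant. The first layer of Step 4 has a mean gate that ignores its second argument, so its second parent can also be uniform.

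Now set $\eta=1$ and $W_2=-\ln(1-p)$. Since groups have at least two members, $p\le1/2$ and the entries of $W_2$ lie in $[0,\ln2]$. The vector $(1-p)\odot\operatorname{SM}(W_2)$ is constant, so (1) makes $q$ uniform. For every other law, take as weights its logits, shifted to have minimum zero. The bounds follow from (7). ∎

**Proof of Theorem 9(i).** Take $S=Nk$ and $m=\lceil\log B\rceil$. In Step 3 a single pass suffices, with one cell for the current AND and one for the running parity. The size is polynomial. By (7), the spread is at most $\ln(B/\log B)+O(1)\le\ln B$. ∎

**Proof of Proposition 10.** By Beigel and Tarui (1994), every $\mathrm{ACC}^0$ family has the form $f(x)=g(X(x))$. Here $g$ is a function on the integers, and $X$ is a polynomial in the $0/1$ input bits with polylogarithmic degree and quasi-polynomially bounded integer coefficients. After a shift, $0\le X<M=2^m$ with $m$ polylogarithmic.

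Let the first layer encode the numbers $x_j/(2B)$. Then $s=O(\log\log B)$ steps compute all the required monomials and combine them into a known positive multiple of $X/M$. They use a quasi-polynomial number $d$ of registers.

Apply Propositions 3 and 2 to these steps with damping $1/(2d)$, which gives bounded spread. Since $2^s$ is polylogarithmic, we obtain a register holding $\tau X/M$ with $1/\tau$ quasi-polynomial.

Continue as in Section B.1, with this $\tau$, a single word, $S=m$, and $g$ in place of $f$. The added error $O(2^s\nu)$ is at most $\lambda$ for large $B$, so Step 1 is unaffected. The group size $O(B/\nu^2)$ and the number of layers are quasi-polynomial. ∎

### B.3 Proof of the Lower Bound in Theorem 7

Suppose every $S$-junta is computed with error at most $\delta$ on each input, at width at most $\Upsilon$ and spread at most $\ln K$.

By (3), the output is wrong with probability at least $1/(K+1)$. Hence $K\ge1/\delta-1\ge2/(3\delta)$. It remains to show that $K=\Omega(S/\log\Upsilon)$.

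Since $K\ge1$, we may assume that $S$ is large and that $B\le\Upsilon\le2^{S/4}$. Consider juntas on the first $S$ coordinates, and fix the other coordinates.

**Step 1: There are few prefixes.** The *prefix* of an SBC consists of its first $t$ layers, with $t$ as in Proposition 5. It is specified by its layer sizes and $O(\Upsilon^2\log\Upsilon)$ probabilities.

Put two prefixes in the same class if they have the same layer sizes and their probabilities agree after rounding to multiples of $c\Upsilon^{-3}$. For a small constant $c$, prefixes in one class are within total variation distance $1/100$. There are $\exp(O(\Upsilon^3))$ classes.

In each class, fix one prefix of spread at most $\ln K$, together with its encoder. By Proposition 5 and Markov's inequality, there is an integer $L=O(K\log\Upsilon)$ such that, on each input, the message exceeds length $L$ with probability at most $1/100$.

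**Step 2: Every function correlates with some encoder.** Take the SBC for $f$. Let $\varphi(y)\in[-1,1]$ be its expected output when layer $t$ equals $y$. Then $f(x)\,\mathbb E\varphi(y_t)\ge1/3$ for every $x$.

Replacing its prefix by the representative loses at most $2/100$. Discarding long messages loses at most $1/100$. Given $U$, the decoded layer depends only on the message. The representative's encoder therefore satisfies
$$\Gamma(f):=\mathbb E_U\sum_{|w|\le L}\Big|2^{-S}\sum_{x:\ \operatorname{Enc}(x,U)=w}f(x)\Big|\ \ge\ 0.3.\tag{8}$$

**Step 3: A random function does not.** Suppose $L\le S/2$. Fix an encoder and choose $f$ uniformly at random. There are fewer than $2^{L+1}$ strings $w$, so two applications of Cauchy–Schwarz give
$$\mathbb E_f\,\Gamma(f)\le\sqrt{2^{L+1-S}}\le0.1.$$
Changing one value of $f$ changes $\Gamma$ by at most $2^{1-S}$. By McDiarmid's inequality, (8) has probability at most $\exp(-2^S/50)$.

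There are only $\exp(O(2^{3S/4}))$ representatives. Hence some $f$ violates (8) for all of them, contradicting Step 2. Thus $L>S/2$, which gives $K=\Omega(S/\log\Upsilon)$. ∎

### B.4 Proof of Theorem 9(ii)

We use number-on-forehead communication. There are $k$ players, and player $j$ sees every bit except the $j$th bit of each AND. The discrepancy bound of Babai et al. (1992) gives the following.

> Suppose the transcript of a deterministic protocol of at most $c$ bits determines a real number $Z(x)$ with $|Z|\le A$. Then, for uniform $x$,
> $$\big|\mathbb E_x[\operatorname{GIP}_B(x)Z(x)]\big|\le A\,2^c\exp(-N/4^k).\tag{9}$$

We also use the Hellinger distance between random signs with means $a$ and $b$:
$$H(a,b)^2=\sum_{s=\pm1}\Big(\sqrt{\tfrac{1+sa}2}-\sqrt{\tfrac{1+sb}2}\Big)^2.$$
It is a metric. By subadditivity and data processing, every mean gate satisfies
$$H(g(a,b),g(a',b'))\le H(a,a')+H(b,b').\tag{10}$$
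Furthermore,
$$\begin{aligned}H(a,b)\le\varepsilon\ &\Longrightarrow\ |a-b|=O\big(\varepsilon\sqrt{1-a^2}+\varepsilon^2\big),\\ |a-b|\le\varepsilon\sqrt{1-a^2}+\varepsilon^2\ &\Longrightarrow\ H(a,b)=O(\varepsilon).\end{aligned}\tag{11}$$

To check (11), let $P$ be the smaller mass of the first law, and let $Q$ be the corresponding mass of the second. Then $|a-b|=2|P-Q|$ and $2P\le1-a^2\le4P$. The first implication follows from $|P-Q|\le\varepsilon(2\sqrt P+\varepsilon)$. For the second, both differences of square roots are at most
$$\min\big\{|P-Q|/\sqrt P,\ \sqrt{|P-Q|}\big\}.$$
Use the first term if $\varepsilon\le\sqrt P$, and the second otherwise.

**Step 0: Setup.** Put
$$K=B^{1-\alpha},\qquad\theta=B^{-\alpha/7},\qquad\ell=\log\log B,\qquad\varepsilon_l=2\theta^{l-1}.$$
Suppose for a contradiction that the width is at most $\Upsilon=\theta^{-\ell}$. Let $t$ be the first layer with $n_t\varepsilon_t^2\le K\theta^{-3}$. The last layer has this property, so $t$ exists. Also $t-1\le\lceil\ell/2\rceil$, and hence $2^{t-1}\le2\sqrt{\log B}$.

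Let $J=2\lceil\ell+7/\alpha\rceil$. For large $B$,
$$J\,2^{t-1}<k\qquad\text{and}\qquad\Upsilon(3\theta)^J\le1/B.\tag{12}$$

We construct a protocol with public randomness whose expected output is $\mathbb E\hat f(x)+o(1)$, uniformly in $x$. The players first sample the circuit publicly. Let $y_l(x)$ be the values of its layers, and let $\mu_l(x)$ be the means in (2).

For $l\le t$, each $\mu_{l,i}$ is a convex combination of $[-1,1]$-valued functions of at most $2^{t-1}$ input bits. Any function of fewer than $k$ bits is known to some player.

Consider a public polynomial in these means, of degree at most $J$ and with quasi-polynomial coefficient sum. By (12), each term of its expansion can be assigned to a player who knows it. If each player announces a rounded partial sum, its value is found to within $2^{-\log^3B}$ using polylogarithmically many bits. Call this a *query*. The rounding errors are far below every tolerance used below, and we absorb them in the error terms.

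**Step 1: Tracking the means.** The players compute public vectors $v_1=0,v_2,\dots,v_t$ such that, with probability $1-o(1)$,
$$H(\mu_{l,j},v_{l,j})\le\varepsilon_l\qquad\text{for all }l\le t\text{ and all }j.\tag{13}$$
This is clear for $l=1$. Assume it for some $l<t$. The players publicly draw $\lceil\log^2B\rceil$ batches of $\lceil K\theta^{-5}\rceil$ uniform indices $j$, and query each $\mu_{l,j}$.

Let $p$ be either parent law of a neuron in layer $l+1$. Put $a=\langle p,\mu_l\rangle$ and $s=\sqrt{1-a^2}$. By convexity, $\sum_jp(j)(1-\mu_{l,j}^2)\le s^2$. For uniform $j$, the quantity
$$\langle p,v_l\rangle+n_l\,p(j)\,(\mu_{l,j}-v_{l,j})$$
has mean $a$. By (3) and (11), its variance is at most
$$K\sum_jp(j)(\mu_{l,j}-v_{l,j})^2=O\big(K(\varepsilon_ls+\varepsilon_l^2)^2\big).$$
Let $\hat a$ be the median of its batch averages, clipped to $[-1,1]$. By the Chebyshev and Chernoff bounds, with probability $1-e^{-\Omega(\log^2B)}$,
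$$|\hat a-a|=O\big(\theta^{5/2}(\varepsilon_ls+\varepsilon_l^2)\big).$$
By (11), this gives $H(a,\hat a)=O(\theta^{5/4}\varepsilon_l)$.

Given the earlier layers, $\langle p,y_l\rangle-a$ is a sum of independent centered terms bounded by $2K/n_l$. Its variance is at most $Ks^2/n_l$. With the same probability as above, Bernstein's inequality bounds it by $O(\beta s+\beta^2)$, where
$$\beta=\sqrt{K/n_l}\,\log B\le\theta^{3/2}\varepsilon_l\log B.$$
The last inequality uses $l<t$. By (11), $H(a,\langle p,y_l\rangle)=O(\beta)$.

Define $v_{l+1,i}$ by applying $\bar g_i$ to the estimates $\hat a$ for the two parent laws of neuron $i$. By (10), its distance from $\mu_{l+1,i}$ is $O(\theta^{5/4}\varepsilon_l)\le\varepsilon_{l+1}$. A union bound over at most $2\Upsilon t$ parent laws proves (13).

**Step 2: Importance sampling.** Write $\varepsilon=\varepsilon_t$ and $D=K\theta^{-6}=B^{1-\alpha/7}$. Let $P=\prod_jP_j$ and $Q=\prod_jQ_j$ be the product laws on $\{\pm1\}^{n_t}$ with means $\mu_t$ and $v_t$. By (3), all their marginal masses are at least $1/(K+1)$. Let $\varphi(y)$ be the expected output of the SBC when layer $t$ equals $y$.

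The players publicly draw $y\sim Q$ and try to evaluate
$$\Lambda=\frac{P(y)}{Q(y)}=\prod_j(1+\rho_j),\qquad\rho_j=\frac{y_j(\mu_{t,j}-v_{t,j})}{1+y_jv_{t,j}}.$$
Call $j$ *rare* if $Q_j(y_j)<(\varepsilon/\theta)^2$, and *common* otherwise. They proceed as follows, with output $0$ if they abort.

1. Abort if more than $D$ indices are rare. Otherwise query $\rho_j$ for each rare $j$.
2. Query $\sum_{j\text{ common}}\rho_j^J$. Abort if the answer exceeds $2/B$.
3. Query the sum, over common $j$, of the degree-$(J-1)$ Taylor polynomial of $\ln(1+\rho_j)$. Combine the answers into an estimate $\tilde\Lambda$ of $\Lambda$.
4. Abort if $\tilde\Lambda>e^D$. Otherwise output $Z=\tilde\Lambda\,\varphi(y)$.

Suppose the second test is passed. Since $J$ is even, every common $j$ has $|\rho_j|\le(3/B)^{1/J}\le1/2$. The Taylor remainders then sum to $O(1/B)$. Hence $\tilde\Lambda=(1+o(1))\Lambda$ uniformly, whether or not (13) holds. Conditionally on the circuit and on Step 1,
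$$\mathbb EZ=\mathbb E_{y\sim P}\big[\varphi(y)\,\mathbf 1_{\text{no abort}}\big]+o(1).\tag{14}$$

**Step 3: Aborting is unlikely under $P$.** Assume (13). We treat the three tests in turn.

A value of $y_j$ that makes $j$ rare has $P_j$-mass at most $(\varepsilon/\theta+\varepsilon)^2$. The expected number of rare indices is thus at most $8n_t\varepsilon^2/\theta^2\le8K\theta^{-5}=o(D)$. The first test fails with probability $o(1)$.

A common $j$ has $|\sqrt{1+\rho_j}-1|\le\theta$, so $|\rho_j|\le3\theta$. By (12), the second test is always passed.

For $0\le u\le K+1$ we have $u\ln u-u+1=O(\log B)(\sqrt u-1)^2$. Summing over coordinates gives
$$\mathbb E_P\ln\Lambda=O(n_t\varepsilon^2\log B)=o(D).$$
The negative part of $\ln\Lambda$ has expectation at most $\mathbb E_P[1/\Lambda]=1$. By Markov's inequality, the last test fails with probability $o(1)$.

**Step 4: Final conclusion.** Averaging $\mathbb E_P\varphi$ over the sampled circuit gives $\mathbb E\hat f(x)$. By (13), (14) and Step 3, $\mathbb EZ=\mathbb E\hat f(x)+o(1)$ for every $x$. The correlation of $Z$ with $\operatorname{GIP}_B$ is therefore at least $1/3-o(1)$.

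On the other hand, fix the public randomness. The protocol uses $D(\log B)^{O(1)}$ bits, and $|Z|\le e^D$. By (9), the correlation is at most
$$\exp\big(B^{1-\alpha/7}(\log B)^{O(1)}-N/4^k\big).$$
This tends to zero because $N/4^k=B^{1-o(1)}$, which is a contradiction. ∎

## Appendix C. Additional Related Work

**Random wiring.** Computing with randomly wired bundles goes back to von Neumann (1956). Representing real numbers by the means of random bits is the basis of stochastic computing (Gaines, 1969). Our alternating AND and OR layers are the amplifiers of Moore and Shannon (1956) and Valiant (1984). Papadimitriou et al. (2016) use mixtures of such amplifiers, like our polynomial $A$, to compute threshold functions. Makur et al. (2018) study the survival of one bit in a random layered network, and Mozeika et al. (2020) study the functions computed by random layered machines. We know of no earlier result that determines how far wiring laws must depart from uniform in order to be universal.

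**Analog memory.** The principle that noise of size $\varepsilon$ leaves about $\log(1/\varepsilon)$ bits of memory per dimension is developed by Braverman et al. (2015). Their construction allows transition maps whose derivatives grow with $1/\varepsilon$, whereas our steps are $2$-Lipschitz. Zlokapa et al. (2022) use phase codes for fault tolerance, with prescribed wires and trigonometric activations of unbounded fan-in. Our digit extraction is a classical version of phase estimation (Kitaev, 1995), and (4) is the familiar cubic stabilization of an oscillator's amplitude. What Proposition 4 adds is an exact realization of that map by the means of noisy two-input gates with diffuse wires.

**Lower bounds for dense networks.** Rauchwerger et al. (2026) show that dense ReLU networks with bounded weights and fixed depth fail to be universal in high dimension, however wide they are. Our model is different, and our lower bounds allow every depth. The evaluation of low-degree polynomials by number-on-forehead players in Section B.4 is due to Håstad and Goldmann (1991).
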